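# Conformal Prediction from Conditionally Unbiased Labels with Arbitrarily Dependent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The labels used to calibrate a prediction set are often estimates, and their errors are often shared: ranks estimated from one sample, or ratings averaged over one panel, move together. Padding the calibration scores with an error envelope restores coverage at a cost of first order in the error scale $\sigma$. Averaging over each error's marginal law is less conservative, but it can undercover. We give a randomized rule, Laplace calibration, with finite-sample marginal coverage of the clean label for all exchangeable data. It requires one exponential-moment bound per error, conditional on the clean data, and allows any dependence among the errors. A variant requires only conditional mean zero and a known variance bound. For iid scores with a regular law, small $\sigma$ and large calibration size $n$, the expected threshold exceeds the population quantile by $O(\sigma^{4/3}+1/n)$. On a Gaussian location family, this rate is minimax among all distribution-free valid prediction sets. The lower bound persists if the errors are independent. It also persists if each error is known to be exactly $N(0,\sigma^2)$ and only their dependence is unknown. As an application, we obtain valid intervals for full-pool ranks from tied, intransitive or independently noisy comparisons.

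## 1 Introduction

Many prediction targets cannot be measured directly. An item's rank in a large pool is estimated from comparisons with a sample, and an image's mean rating is estimated from a few annotators. The same sample or panel usually serves every item. Each estimate may then be unbiased, while the errors fail to average out across items.

Conformal prediction (CP) assumes that the calibration labels are correct (Vovk et al., 2005). Unbiased labels are no substitute. If all clean scores are equal and share one centered Gaussian error, every order statistic of the observed scores misses the test score with probability $1/2$.

Work on full ranking shows the two available responses. TCPR (Fermanian et al., 2025) bounds all latent ranks simultaneously and calibrates the worst scores within those bounds. It is valid, and it pays the width of the envelope. DCR (Liao et al., 2026; Anonymous, 2027) calibrates a mixture built from the marginal law of each latent rank. Its sets are smaller, but Anonymous (2027) gives exchangeable examples in which it undercovers.

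This leaves a question that is not specific to ranking. Can information about each error separately give nominal coverage at less than the cost of an envelope, when nothing is known about their joint law?

We show that it can when the errors are conditionally unbiased, and we determine the cost. Our rule smooths the observed scores with a Laplace kernel, takes a quantile, and adds a Laplace draw of the same scale. The exponentiated error of this quantile is at most a weighted average of the exponentiated errors of the individual scores. The weights depend only on the clean data, so the joint law of the errors never enters.

Our contributions are as follows.

- **Coverage.** Under one conditional exponential-moment bound per error, the noisy threshold stochastically dominates the clean one on every data set. Exchangeability then gives coverage $1-\alpha$ for every $n$ (Theorem 4.2). A variant needs only conditional mean zero and variance at most $\sigma^2$ (Theorem 4.5).
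- **Optimal cost.** For regular iid scores and small $\sigma$, the excess is $O(\sigma^{4/3}+1/n)$. A matching lower bound holds on a Gaussian location family for all set-valued rules. Under unknown dependence, knowing that each error is exactly $N(0,\sigma^2)$ gives the same rate as knowing its mean and a variance bound (Theorem 4.6).
- **Ranking.** For a randomly chosen calibration set, we construct valid rank intervals that allow ties, cycles and independent judgment noise (Corollary 5.1).

## 2 Related Work

**Conformal prediction with imperfect labels.** Einbinder et al. (2024) prove that ordinary CP covers clean labels when the noise is dispersive, for example under symmetric noise and a symmetric unimodal response. Sesia et al. (2023) correct for a model of random label contamination in classification. Cohen et al. (2025) estimate the clean regression threshold using a specified noise kernel. Javanmardi et al. (2024), like TCPR, enlarge the threshold by a bound on the error. Stutz et al. (2023) sample labels from given plausibilities, and Zheng et al. (2026) construct sets for latent variables. Our coverage guarantee uses no shape condition on the clean law, no posterior for the labels and no independence among errors.

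**Unbiased estimates in exact procedures.** Pseudo-marginal sampling remains exact when a likelihood is replaced by a positive unbiased estimate (Andrieu & Roberts, 2009). Theorem 4.2 is an analogue for calibration, and our Gaussian correction has the form of the penalty of Ceperley & Dewing (1999). The proof uses two familiar facts: averages of e-values are valid under any dependence (Vovk & Wang, 2021), and the Laplace log-density is Lipschitz (Dwork et al., 2006). Related uses of e-values and randomization appear in Gauthier et al. (2025) and Ramdas & Manole (2023). Small independent measurement errors are known to have second-order effects in smooth models (Chesher, 1991; Jochmans & Weidner, 2024). The idea of calibrating a smoothed mixture from marginal information about shared errors is taken from DCR.

## 3 Laplace calibration

Let $S=(S_1,\dots,S_n)$ be the clean calibration scores and $S_{n+1}$ the test score. A threshold defines the set of candidate labels whose scores do not exceed it. We do not observe $S$, only real proxies $Z=(Z_1,\dots,Z_n)$. Let $\mathcal F$ be a $\sigma$-field for which $S_1,\dots,S_{n+1}$ are measurable, and fix a scale $\tau>0$.

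**Assumption 3.1 (Soft upper bounds).** For each $i\le n$,
$$\mathbb E\big[e^{(S_i-Z_i)/\tau}\mid\mathcal F\big]\le1. \tag{1}$$

The assumption concerns one proxy at a time. The joint law of $Z$ is unrestricted and may depend on all the clean data. Any sure upper bound $Z_i\ge S_i$ satisfies it. So do the following.

- *Unbiased scores.* We observe $\widetilde S_i=S_i+\xi_i$, where
$$\mathbb E[e^{\lambda\xi_i}\mid\mathcal F]\le e^{\lambda^2\sigma^2/2}\quad\text{for all }\lambda\in\mathbb R. \tag{2}$$
Take $Z_i=\widetilde S_i+\sigma^2/(2\tau)$. Only $\lambda=\pm1/\tau$ is ever used.
- *Unbiased labels.* The score is convex and 1-Lipschitz in the label, $\mathcal F$ contains the features and clean labels, and every unit projection of the label error satisfies (2). The subgradient inequality shows that the same correction works.
- *Positive estimates.* We have any positive, conditionally unbiased estimate $\widehat\pi_i$ of $e^{-S_i/\tau}$. Take $Z_i=-\tau\log\widehat\pi_i$. No variance bound is needed.

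Let $g(x)=\frac12e^{-|x|}$, let $G$ be its CDF, and put $b=\alpha(n+1)-1$ for $\alpha\in(0,1)$. For $z\in\mathbb R^n$, define $T(z)$ as the unique solution of
$$\sum_{i=1}^nG\Big(\frac{z_i-T(z)}{\tau}\Big)=b. \tag{3}$$
If $b\le0$, set $T(z)=+\infty$. Coverage is then trivial, so we assume $b>0$ below.

**Algorithm 1: Laplace calibration**

*Input:* proxies $Z$, scale $\tau$, level $\alpha$.

1. Solve (3) for $T(Z)$.
2. Draw $W\sim g$ independently of $(\mathcal F,Z)$.
3. Return all labels with score at most $T(Z)+\tau W$.

**Two-sided intervals.** For real residuals $Y_i$, compute $T^+$ from proxies of $Y_i$ and $T^-$ from proxies of $-Y_i$, each at level $\alpha/2$. Return $[-T^-,T^+]+\tau W$. Since $g$ is symmetric, each endpoint follows Algorithm 1. In our uses, $-T^-$ and $T^+$ lie on opposite sides of the median of one smoothed sample, so the length is $T^++T^-$.

**Computation.** The left side of (3) is monotone in the threshold. Each bisection step takes $O(n)$ operations.

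## 4 Statistical guarantees and their optimality

### 4.1 From proxies to coverage

We first compare the thresholds of two arbitrary score vectors.

**Proposition 4.1 (Pathwise comparison).** Fix $s\in\mathbb R^n$, and let $w_i$ be proportional to $g((s_i-T(s))/\tau)$ with $\sum_iw_i=1$. For every $z\in\mathbb R^n$ and either sign,
$$e^{\pm(T(z)-T(s))/\tau}\le\sum_{i=1}^nw_i\,e^{\pm(z_i-s_i)/\tau}. \tag{4}$$

The inequality holds for errors of any size, and each term on the right involves a single proxy.

**Theorem 4.2 (Domination and coverage).** Under Assumption 3.1, for every $\mathcal F$-measurable $t$,
$$\Pr\{T(Z)+\tau W\ge t\mid\mathcal F\}\ \ge\ \Pr\{T(S)+\tau W\ge t\mid\mathcal F\}. \tag{5}$$
If $S_1,\dots,S_{n+1}$ are also exchangeable, then
$$\Pr\{S_{n+1}\le T(Z)+\tau W\}\ge1-\alpha,\qquad \Pr\{S_{n+1}\le T(Z)\}\ge1-2\alpha.$$

Inequality (5) does not use exchangeability. On any fixed data set, each candidate label is at least as likely to be included as it would be if the same rule were given the clean scores.

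This property singles out the Laplace kernel.

**Proposition 4.3 (Admissible kernels).** Replace $g$ by any positive continuous density. Then (5) holds for all $n$, $\alpha$ and all $(S,Z)$ satisfying (1) if and only if $\log g$ is 1-Lipschitz. Any two quantiles of such a density are at least as far apart as the corresponding Laplace quantiles.

### 4.2 The cost of noisy calibration

Call a law *regular at level $\alpha$* if it has a bounded density and a finite fourth moment, and the density is positive and Lipschitz near its $(1-\alpha)$-quantile $q$. We use regularity only to bound size.

**Theorem 4.4 (Oracle inequality).** Suppose (2) holds and $Z_i=\widetilde S_i+\sigma^2/(2\tau)$. For every clean data set,
$$T(S)\le\mathbb E[T(Z)\mid\mathcal F]\le T(S)+\sigma^2/\tau. \tag{6}$$
If the clean scores are iid from a law regular at level $\alpha$, then for all small $\tau$ and large $n$,
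$$\mathbb ET(Z)\le q+\sigma^2/\tau+C(\tau^2+1/n).$$
The constant and the ranges of $\tau$ and $n$ depend only on the law and $\alpha$.

Choosing $\tau=\sigma^{2/3}$ gives excess $O(\sigma^{4/3}+1/n)$. Any other fixed choice of $\tau$ changes the size but keeps the coverage guarantee.

### 4.3 Two moments suffice

Heavy-tailed errors can carry a distant cluster of scores across the threshold. We compensate by lowering the level in proportion to the observed concentration
$$\widehat M=\sup_t\frac1{n+1}\Big\{1+\sum_{i=1}^ng\Big(\frac{\widetilde S_i-t}{\tau}\Big)\Big\}.$$

**Theorem 4.5 (Finite variance).** There is an absolute constant $K$ with the following property. Suppose that $S_1,\dots,S_{n+1}$ are exchangeable and that $\widetilde S_i=S_i+\xi_i$, where
$$\mathbb E[\xi_i\mid\mathcal F]=0,\qquad\mathbb E[\xi_i^2\mid\mathcal F]\le\sigma^2 .$$
Choose $\tau$ with $K\sigma^2\le\alpha\tau^2$. Run Algorithm 1 on $\widetilde S$ at level $\widehat\alpha=\alpha-K\sigma^2\widehat M/\tau^2$, and call the solution of (3) $\widehat T$. Then
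$$\Pr\{S_{n+1}\le\widehat T+\tau W\}\ge1-\alpha .$$
If the clean scores are iid from a law regular at level $\alpha$ and $\tau=\max(\sigma^{2/3},n^{-1/2})$, then $\mathbb E\widehat T\le q+C(\sigma^{4/3}+1/n)$ for all small $\sigma$ and large $n$. The constant and the ranges depend only on the law and $\alpha$.

### 4.4 No valid rule has a better rate

Let $Y_1,\dots,Y_{n+1}$ be iid real labels or residuals. A rule observes $Y_i+\xi_i$ for $i\le n$ and returns a measurable, possibly randomized set $\mathcal C\subseteq\mathbb R$. We consider four classes of error laws, each conditional on all the clean labels.

| Class | Each error | Dependence among errors |
|---|---|---|
| $\mathcal N_{\rm var}$ | mean zero, variance at most $\sigma^2$ | arbitrary |
| $\mathcal N_{\rm sg}$ | satisfies (2) | arbitrary |
| $\mathcal N_{\rm ind}$ | satisfies (2) | independent |
| $\mathcal N_{\rm marg}$ | exactly $N(0,\sigma^2)$ | arbitrary |

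A rule is *$\mathcal N$-valid* if $\Pr\{Y_{n+1}\in\mathcal C\}\ge1-\alpha$ for every clean law and every error law in $\mathcal N$. We measure its Lebesgue size when the clean law is $N(\theta,1)$. With $z_*=\Phi^{-1}(1-\alpha/2)$, the minimax excess length is
$$\mathcal R(\mathcal N)=\inf_{\mathcal N\text{-valid }\mathcal C}\ \ \sup_{\theta\in\mathbb R,\ \text{errors in }\mathcal N}\ \mathbb E|\mathcal C|-2z_*. \tag{7}$$

**Theorem 4.6 (Minimax cost).** Fix $\alpha\in(0,1)$. For all small $\sigma$ and large $n$, each of the four classes satisfies
$$c\,(\sigma^{4/3}+1/n)\le\mathcal R(\mathcal N)\le C\,(\sigma^{4/3}+1/n),$$
with constants and ranges depending only on $\alpha$. More precisely, as $\sigma\to0$:

1. For each class, $\mathcal R(\mathcal N)\ge(1-o(1))(9z_*/16)^{1/3}\sigma^{4/3}$, uniformly in $n$. Every $\mathcal N_{\rm ind}$-valid rule pays this excess even on error-free $N(0,1)$ data.
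2. For the last three classes, $\limsup_{n\to\infty}\mathcal R(\mathcal N)\le(1+o(1))(54z_*)^{1/3}\sigma^{4/3}$. Algorithm 1 attains this bound.

The two leading constants differ by a factor below $4.6$.

Two neighboring models have different rates. If the errors are iid $N(0,\sigma^2)$, one can form a conformal interval for the noisy label and subtract a fresh error, with excess $O(\sigma^2+1/n)$. Unknown dependence alone therefore raises the cost to $\sigma^{4/3}$.

If the errors are bounded by $\sigma$ but may be biased, observations $U\sim N(0,1)$ could come from the clean labels $U+\sigma\,\mathrm{clip}(U/(2z_*),-1,1)$. For small $\sigma$, the shortest set covering those labels has length $2z_*+\sigma$. Without unbiasedness, a first-order cost is unavoidable.

## 5 Application to full ranking

Consider a pool of $N$ items with predicted ranks $\widehat R_i$. Let $c_{ij}\in[0,1]$ be the expected judgment that item $i$ is above item $j$, and put $R_i=1+\sum_{j\ne i}c_{ij}$. This is the absolute rank for a total order, the midrank for graded relevance, and a Borda score for intransitive preferences.

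Independently of the pool and its predictions, choose uniformly at random $n$ scored items $A$, then $k$ reference items $B$, and a test item $I$, all distinct. The calibration set is $A\cup B$. For $i\in A$ and every other $j\in A\cup B$, we observe a judgment $\widehat c_{ij}\in[0,1]$. Given the pool and the roles, it has mean $c_{ij}$, and the judgments in each row $i$ are independent. Define
$$\widetilde R_i=\frac32+\sum_{j\in A\setminus\{i\}}\widehat c_{ij}+\frac{N-n-1}{k}\sum_{j\in B}\widehat c_{ij}. \tag{8}$$
These estimates all use the same reference items, so their errors are dependent. Put
$$\sigma^2=\frac1{4k}+\frac n{4N^2},\qquad Z_i^\pm=\pm\frac{\widetilde R_i-\widehat R_i}{N}+\frac1{2N}+\frac{\sigma^2}{2\tau}.$$
Compute $T^\pm=T(Z^\pm)$ at level $\alpha/2$ and return $\mathcal C_I=\widehat R_I+N([-T^-,T^+]+\tau W)$.

**Corollary 5.1 (Rank intervals).** For every pool and every $\tau>0$, $\Pr\{R_I\in\mathcal C_I\}\ge1-\alpha$.

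Suppose further that the items $O_i$ are iid, $c_{ij}=c(O_i,O_j)$, and $\widehat R_i=1+\sum_{j\ne i}\mathbb I\{\mu(O_j)<\mu(O_i)\}$ for a fixed predictor $\mu$. Put
$$D(o,o')=c(o,o')-\mathbb I\{\mu(o')<\mu(o)\},\qquad Y_i=\mathbb E[D(O_i,O)\mid O_i],$$
where $O$ is an independent item. Assume that the laws of $\pm Y_i$ are regular at level $\alpha/2$, with quantiles $q^\pm$. With $n=\lceil k^{2/3}\rceil$ and $\tau=k^{-1/3}$, as $k\to\infty$,
$$\mathbb E|\mathcal C_I|/N\le q^++q^-+O\big(k^{-2/3}\sqrt{\log k}\big),$$
uniformly in $N>n+k$.

Here $Y_i$ is the item's error in population percentile, and $q^++q^-$ is the length of the equal-tailed oracle interval. For comparison, TCPR's normalized envelope has width of order at least $k^{-1/2}$ at central ranks when the test pool is at least as large as the calibration set. Both TCPR and DCR require an exact total order on the calibration items.

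## 6 Conclusion

Conditionally unbiased labels with a known error scale are enough for finite-sample conformal coverage, whatever the dependence among their errors. For regular iid data the cost is of order $\sigma^{4/3}+1/n$, and on Gaussian data no valid rule improves this order. Independence alone does not change the rate, and neither does exact knowledge of Gaussian marginals.

**Limitations.** Coverage is marginal, and the $1-\alpha$ guarantee uses external randomness. The moment conditions must hold conditionally on all clean scores, which is why Section 5 splits the calibration set. We have not computed the constant $K$ in Theorem 4.5, whereas Algorithm 1 under (2) is fully explicit. The lower bound for $\mathcal N_{\rm marg}$ uses correlations that depend on the labels. We do not claim that the ranking rate is optimal, since rank errors have structure that our rule ignores. The paper contains no experiments.

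## A Proofs for Laplace calibration

We write $\operatorname{av}$ for an average over items. Constants $c,C>0$ may change from line to line.

### A.1 Pathwise comparison and coverage

Since $\log g$ is 1-Lipschitz, $g(x)e^{-|y|}\le g(x+y)\le g(x)e^{|y|}$. Integrating between $0$ and $v$, for either sign of $v$, gives
$$g(x)(1-e^{-v})\le G(x+v)-G(x)\le g(x)(e^v-1). \tag{9}$$

*Proof of Proposition 4.1.* Put
$$x_i=\frac{s_i-T(s)}\tau,\qquad u=\frac{T(z)-T(s)}\tau,\qquad v_i=\frac{z_i-s_i}\tau-u .$$
By (3), $\sum_i\{G(x_i+v_i)-G(x_i)\}=0$. The two sides of (9) therefore give $\sum_iw_ie^{-v_i}\ge1$ and $\sum_iw_ie^{v_i}\ge1$. Multiply these by $e^{-u}$ and $e^u$, respectively. □

*Proof of Theorem 4.2.* Let $u=(T(Z)-T(S))/\tau$. The weights in (4) are $\mathcal F$-measurable, so (1) gives $\mathbb E[e^{-u}\mid\mathcal F]\le1$. With $x=(t-T(S))/\tau$, the upper bound in (9) yields
$$\Pr\{T(Z)+\tau W<t\mid\mathcal F\}=\mathbb E[G(x-u)\mid\mathcal F]\le G(x)+g(x)\big(\mathbb E[e^{-u}\mid\mathcal F]-1\big)\le G(x).$$
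This is (5).

For $a\in(0,n+1)$, let $t_a$ solve $\sum_{i=1}^{n+1}G((S_i-t_a)/\tau)=a$. It is symmetric in the $n+1$ scores, so exchangeability gives $\mathbb EG((S_{n+1}-t_a)/\tau)=a/(n+1)$. Since $0<G<1$, we have $t_{b+1}\le T(S)\le t_b$. Hence
$$\alpha-\frac1{n+1}\le\Pr\{S_{n+1}>T(S)+\tau W\}\le\alpha. \tag{10}$$
Taking $t=S_{n+1}$ in (5) proves coverage $1-\alpha$. The last claim follows because $W\le0$ with probability $1/2$, independently of the data. □

### A.2 Admissible kernels

*Proof of Proposition 4.3.* The proof of (5) used only the Lipschitz property, which is therefore sufficient.

For necessity, take $\tau=1$ and $S=0$. Let $\xi$ be any two-valued variable with $\mathbb Ee^{-\xi}=1$.

First let $Z_i=\xi$ for all $i$. Then $T(Z)=T(S)+\xi$, and (5) gives $\mathbb EG(x-\xi)\le G(x)$ for all $x$. Thus $y\mapsto G(\log y)$ is concave, so $g(x)e^{-x}$ is nonincreasing.

Next let the $Z_i$ be iid copies of $\xi$, take $\alpha=G(x)$, and let $n\to\infty$. Then $T(S)\to-x$, and $T(Z)$ converges almost surely to the solution $t$ of $\mathbb EG(\xi-t)=\alpha$. Domination forces $t\ge-x$, so $\mathbb EG(x+\xi)\ge G(x)$. Thus $y\mapsto G(-\log y)$ is convex, so $g(x)e^x$ is nondecreasing. Together, the two monotonicity properties say that $\log g$ is 1-Lipschitz.

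Finally, letting $v\to\pm\infty$ in (9) gives $g\le\min(G,1-G)$. Therefore $(G^{-1})'(p)\ge1/\min(p,1-p)$, with equality for the Laplace law. □

### A.3 Expected threshold

*Proof of Theorem 4.4.* By (2) and (4),
$$\mathbb E[e^{-u}\mid\mathcal F]\le1,\qquad\mathbb E[e^{u}\mid\mathcal F]\le e^{\sigma^2/\tau^2}.$$
Jensen's inequality gives (6).

It remains to bound $\mathbb ET$ for $T=T(S)$. Let $F$ and $f$ be the clean CDF and density, and $F_n$ the empirical CDF. The threshold $T$ is the $(1-b/n)$-quantile of $F_n$ convolved with the law of $\tau W$. Since $f$ is bounded and $|b/n-\alpha|\le1/n$,
$$|F(T)-F(q)|\le\|F_n-F\|_\infty+C\tau+1/n.$$
For large $n$, Chebyshev's inequality applied to the same convolution gives
$$(T-q)^2\le C\{\operatorname{av}(S_i-q)^2+\tau^2\}. \tag{11}$$

The DKW inequality states that $\Pr\{\|F_n-F\|_\infty>x\}\le2e^{-2nx^2}$ (Massart, 1990). When $\|F_n-F\|_\infty$ is below a small constant, positivity of $f$ near $q$ gives $|T-q|\le C(\|F_n-F\|_\infty+\tau+1/n)$. On the exponentially unlikely complement, use (11), the fourth moment and Cauchy–Schwarz. Thus $\mathbb E(T-q)^2\le C(\tau^2+1/n)$.

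Regularity gives $F(t)\ge1-\alpha+f(q)(t-q)-C(t-q)^2$ for all real $t$. By (10), $\mathbb EF(T+\tau W)\le1-\alpha+1/(n+1)$. Since $\mathbb EW=0$ and $\mathbb EW^2=2$,
$$f(q)(\mathbb ET-q)\le\frac1{n+1}+C\{\mathbb E(T-q)^2+2\tau^2\}\le C(\tau^2+1/n).\qquad\square$$

## B Finite-variance errors

This appendix proves Theorem 4.5. Measure scores in units of $\tau$ and put $r=\sigma/\tau$. Probabilities and expectations are conditional on $\mathcal F$ unless stated otherwise. Constants in B.1 and B.2 are absolute and do not depend on $K$.

### B.1 Two kernel inequalities

For all real $x,\xi$, all $j\ge1/2$ and all $|u|\le1$,
$$G(x+\xi)\ge G(x-j)-\frac{C\xi^2}{j^2+x^2}, \tag{12}$$
$$G(x+\xi-u)-G(x)\ge g(x)\{1-e^u(1-\xi)\}-\frac{C\xi^2}{1+x^2}. \tag{13}$$

Inequality (12) is trivial unless $\xi<-j$. In that case, if $|x|\le2|\xi|$, then $\xi^2/(j^2+x^2)\ge1/5$. Otherwise both arguments of $G$ lie on the same side of zero, at distance at least $|x|/2$. The two values then differ by at most $e^{-|x|/2}\le C\xi^2/(j^2+x^2)$.

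For (13) with $|\xi|\le1$, use (9), $e^{-\xi}\le1-\xi+\xi^2$ and $g(x)\le C/(1+x^2)$. For $|\xi|>1$, apply (12) with $j=1$ and error $\xi-u$. Every remaining term is at most $Cg(x)\xi^2$ in absolute value.

### B.2 Coverage

Set $\xi_{n+1}=0$ and average over all $n+1$ items. Define
$$L(t)=\operatorname{av}G(S_i-t),\qquad\widetilde L(t)=\operatorname{av}G(S_i+\xi_i-t),\qquad\ell=-L',\qquad M=\max_t\ell(t).$$
Then $\log\ell$ is 1-Lipschitz and $\widetilde L(\widehat T)\le\widehat\alpha$. Each unit interval contains at most a fraction $CM$ of the clean scores, so
$$\operatorname{av}\frac1{j^2+(S_i-t)^2}\le\frac{CM}{j}\qquad(j\ge1/2,\ t\in\mathbb R). \tag{14}$$

Let $\mathcal B=\{\widehat M<M/(2e)\}$. On $\mathcal B$, items with $|\xi_i|>1$ carry at least half of the weight $g(S_i-t)$ at a maximizer $t$ of $\ell$. Markov's inequality gives $\Pr(\mathcal B)\le2r^2$.

Put $\beta=\alpha-Kr^2M/(2e)$. Then $\beta>0$, $\alpha-\beta\le M$, and $\widehat\alpha\le\beta$ outside $\mathcal B$. Define $t_0$ by $L(t_0)=\beta$, and write $x_i=S_i-t_0$ and $\ell_0=\ell(t_0)$.

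**Small displacements.** Let $u$ be $\widehat T-t_0$ clipped to $[-1,1]$, and put
$$H=1-\frac{\operatorname{av}g(x_i)\xi_i}{\ell_0}+\frac C{\ell_0}\operatorname{av}\frac{\xi_i^2}{1+x_i^2}.$$
For $C$ large enough, $H\ge3/4$, because $1-\xi+\xi^2\ge3/4$.

If $\widehat T>t_0+1$, then $e^{-u}=1/e\le H$. If $\widehat T\le t_0+1$ and $\mathcal B$ fails, then $\widetilde L(t_0+u)\le\beta$, and averaging (13) again gives $e^{-u}\le H$. Hence $e^{-u}\le H+e\,\mathbb I_{\mathcal B}$ always, and (14) gives $\mathbb Ee^{-u}\le1+Cr^2M/\ell_0$. By (9), for every $s$,
$$\mathbb EG(s-\widehat T)\le G(s-t_0)+\frac{Cr^2M}{\ell_0}g(s-t_0)+\int_{-\infty}^{t_0-1}g(s-t)\Pr\{\widehat T\le t\}\,dt. \tag{15}$$

**Large displacements.** We construct a bound $p(t)\ge\Pr\{\widehat T\le t\}$, symmetric in the clean scores, with
$$\int_{-\infty}^{t_0-1}\ell(t)p(t)\,dt\le Cr^2M. \tag{16}$$
Put $y(t)=L(t)-\beta$. For $t\le t_0-1$, the Lipschitz property of $\log\ell$ gives
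$$\ell(t)\le Cy(t),\qquad y(t+\tfrac12)\ge cy(t),\qquad y(t_0-1)\ge c\ell_0.$$

Suppose first that $y(t)>4M$, and take $j=y(t)/(2M)$. Then $L(t+j)\ge\alpha+y(t)/4$, whereas $\widehat T\le t$ implies $\widetilde L(t)\le\alpha$. By (12), (14) and Markov's inequality, we may take $p(t)=Cr^2M^2/y(t)^2$. Since $y'=-\ell$, this range contributes at most $Cr^2M$ to (16).

The remaining range, if nonempty, is an interval $\mathcal I$ with endpoints $t_1\ge-\infty$ and $t_0-1$, on which $y\le4M$. Let $\omega(x)=\min\{G(x),(1+x^2)^{-1}\}$. The difference $G(x-\frac12)-G(x+\xi)$ is at most $G(x)\mathbb I\{\xi<-\frac12\}$. Together with (12), this bounds it by $C\omega(x)\xi^2$. We may therefore take
$$p(t)=2r^2+Cr^2\operatorname{av}\omega(S_i-t)/y(t).$$
The first term contributes at most $8r^2M$. It remains to show that
$$\int_{\mathcal I}\frac{\ell(t)}{y(t)}\operatorname{av}\omega(S_i-t)\,dt\le CM.$$

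For items with $x_i\le0$, (9) gives $G(x_i+1)\ge(2-1/e)G(x_i)$. Hence
$$\int_{\mathcal I}\omega(S_i-t)\,dt\le CG(S_i-t_1)\le C\{G(S_i-t_1)-G(x_i)\}.$$
Since $\ell/y\le C$, these items contribute at most $Cy(t_1)\le CM$.

For items with $x_i>0$, we have $\omega(S_i-t)\le(1+x_i^2)^{-1}$ on $\mathcal I$. Put $j=\frac12\log(eM/\ell_0)\ge\frac12$. Then $\int_{\mathcal I}\ell/y\le\log(CM/\ell_0)\le Cj$. Splitting at $|x_i|=j$ and using (14),
$$\operatorname{av}\frac1{1+x_i^2}\le2e^j\ell_0+\frac{CM}j=2eMe^{-j}+\frac{CM}j\le\frac{CM}j.$$
These items also contribute at most $CM$, which proves (16).

**Exchangeability.** Substitute $p$ into (15), set $s=S_{n+1}$, and take unconditional expectations. Every other quantity on the right is symmetric in the clean scores, so we may average over $s=S_1,\dots,S_{n+1}$. The miscoverage is at most $\mathbb E[\beta+C_0r^2M]$ for an absolute constant $C_0$. With $K=2eC_0$, this equals $\alpha$. □

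### B.3 Expected threshold

Now define $L,\widetilde L,\ell,M$ by averaging over the $n$ calibration items. Let $t_0=T(S)$ be the clean threshold at level $\alpha$, and put $x_i=S_i-t_0$. The choice of $\tau$ gives $r^2\le\tau$ and $n\tau\ge\sqrt n$. For small $\tau$, the threshold $\widehat T$ is finite and
$$\widetilde L(\widehat T)=L(t_0)-\Pi,\qquad\Pi=\tfrac{n+1}nKr^2\widehat M\le2K\tau.$$

Apply Chernoff bounds to $O(1/\tau)$ intervals, each of probability of order $\tau$, and use DKW to locate $t_0$. By regularity, there are a constant $\eta>0$ and an event $\mathcal E\in\mathcal F$ of unconditional probability $1-O(n^{-2})$ on which
$$M\le C\tau,\qquad\ell\ge c\tau\ \text{ on }[t_0,t_0+\eta/\tau].$$
Work on $\mathcal E$. Since $\widehat M\le1/n+eM+\operatorname{av}\mathbb I\{|\xi_i|>1\}$, we have $\mathbb E\Pi\le Cr^2\tau$.

Let $u$ be $\widehat T-t_0$ clipped to $[-1,1]$. Apply (13) to $(-x_i,-\xi_i,-u)$ and argue as for $H$. This gives
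$$e^u\le1+\frac{\operatorname{av}g(x_i)\xi_i}{\ell(t_0)}+\frac C{\ell(t_0)}\Big(\Pi+\operatorname{av}\frac{\xi_i^2}{1+x_i^2}\Big).$$
Therefore $\mathbb Eu\le\mathbb Ee^u-1\le Cr^2$.

For $d\ge1$, the event $\widehat T>t_0+d$ implies $\widetilde L(t_0+d)\ge L(t_0)-\Pi$. The reflection of (12), with $j=d/2$, then gives
$$c\min(\tau d,\eta)\le L(t_0)-L(t_0+d/2)\le\Pi+C\operatorname{av}\frac{\xi_i^2}{d^2+(x_i-d)^2}.$$
By (14), the last average has expectation at most $Cr^2\min(\tau/d,1/d^2)$. Hence
$$\Pr\{\widehat T>t_0+d\}\le Cr^2/d^2+\Pr\{\Pi\ge c\min(\tau d,\eta)\}.$$
For small $\tau$, the last probability is zero when $\tau d\ge\eta$. Integrating over $d\ge1$ gives $\mathbb E(\widehat T-t_0-1)_+\le Cr^2+C\,\mathbb E\Pi/\tau\le Cr^2$.

In the original units, we have shown that $\mathbb E[\widehat T-T(S)\mid\mathcal F]\le C\sigma^2/\tau\le C\tau^2$ on $\mathcal E$. Inequality (11) and its analogue for $\widetilde S$ bound the second moments of $T(S)-q$ and $\widehat T-q$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(1/n)$. The bound on $\mathbb ET(S)$ in A.3 completes the proof. □

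## C Minimax bounds

This appendix proves Theorem 4.6. Let $\phi$ and $\phi_\sigma$ be the centered normal densities with variances $1$ and $\sigma^2$.

### C.1 Upper bounds

The two-sided version of Theorem 4.5 is valid for all four classes. It is translation equivariant, so its excess is $O(\sigma^{4/3}+1/n)$ uniformly in $\theta$.

For part 2, take $\theta=0$ and let $n\to\infty$. By (11) and the law of large numbers, each clean threshold converges in mean to the $(1-\alpha/2)$-quantile of $N(0,1)+\tau W$. That law has CDF $\Phi+\tau^2\Phi''+O(\tau^4)$, so the quantile is $z_*+z_*\tau^2+o(\tau^2)$. By (6), the limiting excess length is at most $2(z_*\tau^2+\sigma^2/\tau)+o(\tau^2)$. Taking $\tau^3=\sigma^2/(2z_*)$ gives the stated constant.

### C.2 Two clean laws that need longer sets

Put $\lambda=\phi(z_*)$. For any density $p$ and measurable set $A$,
$$\int_Ap\le\lambda\min(|A|,1/\lambda)+\int(p-\lambda)_+.$$
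Suppose that a random set $\mathcal C$ covers an independent draw from a translate of $p$ with probability at least $1-\alpha$. Then
$$\mathbb E\min(|\mathcal C|,1/\lambda)\ge V(p):=\frac1\lambda\Big(1-\alpha-\int(p-\lambda)_+\Big). \tag{17}$$
Note that $V(\phi)=2z_*$.

Fix $\gamma\in(0,1)$ and let $a=(3\gamma/(4z_*))^{1/3}$. Choose a compactly supported $C^1$ function $\chi:\mathbb R\to[0,\gamma]$ as follows.

- It vanishes on $(-\infty,-a]$.
- On $[-a,a]$ it has derivative $z_*(a^2-u^2)$, so $\chi(a)=\gamma$.
- On $(a,\infty)$ it descends smoothly to zero, slowly enough that $|\chi''(u)|\le2z_*u$.

With $\varepsilon=\sigma^{2/3}$, define
$$h_\pm(x)=\lambda\chi\Big(\pm\frac{|x|-z_*}\varepsilon\Big),\qquad p_\pm=\phi\pm(h_\pm-h_\pm*\phi_\sigma).$$
For small $\sigma$, we have $h_-\le\phi$ and $h_+*\phi_\sigma\le\phi$. On a fixed neighborhood of $[-z_*,z_*]$ this follows from $\gamma<1$. Outside it, $h_-$ vanishes and a Gaussian tail bound controls $h_+*\phi_\sigma$. Hence both $p_\pm$ are densities.

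Since $\sigma^2=\varepsilon^3$ and $\sigma/\varepsilon\to0$, Taylor's formula gives
$$\frac{p_\pm(z_*+\varepsilon u)-\lambda}{\lambda\varepsilon}\longrightarrow-z_*u\mp\tfrac12\chi''(\pm u).$$
The convergence holds for almost every $u$ and is bounded on bounded intervals. The corresponding limit for $\phi$ is $-z_*u$.

For either sign, the limit is zero on $(-a,a)$, nonpositive for $u>a$, and nonnegative for $u<-a$. On $u<-a$, its perturbation term integrates to zero, because $\chi'(\pm a)=0$. Replacing $\phi$ by $p_\pm$ therefore lowers the integral of the limiting positive part by $\int_{-a}^0z_*|u|\,du=z_*a^2/2$.

The same calculation applies at $-z_*$. Outside sufficiently large $O(\varepsilon)$-neighborhoods of $\pm z_*$, the integral of $|p_\pm-\phi|$ is $o(\varepsilon^2)$ by a Gaussian tail bound. Dominated convergence now gives
$$V(p_\pm)=2z_*+(z_*a^2+o(1))\varepsilon^2=2z_*+\big\{(9\gamma^2z_*/16)^{1/3}+o(1)\big\}\sigma^{4/3}. \tag{18}$$

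### C.3 Independent errors

Draw the clean labels from the mixture $p_+=h_++(\phi-h_+*\phi_\sigma)$. Give each label from the first component an independent $N(0,\sigma^2)$ error, and give the others no error. This error law belongs to $\mathcal N_{\rm ind}$, and the observations are iid with density exactly $\phi$.

By (17), every $\mathcal N_{\rm ind}$-valid rule has expected length at least $V(p_+)$ on such observations. Error-free $N(0,1)$ data have the same law, so the bound applies to them for every $n$.

### C.4 Known marginals and unknown dependence

Let $(U_i,v_i)$ be iid, with $U_i\sim\phi$, $v_i\in\{0,1\}$ and $\Pr(v_i=1\mid U_i)=h_-(U_i)/\phi(U_i)$. Let $\Gamma,\eta_1,\eta_2,\dots$ be further independent standard normals. Consider two models.

| Model | Clean label | Error if $v_i=1$ | Error if $v_i=0$ |
|---|---|---|---|
| $P_\theta$ | $\theta+U_i$ | $\sigma\eta_i$ | $\sigma(\sqrt3\,\eta_i-\Gamma)/2$ |
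| $Q_\theta$ | $\theta+U_i+\sigma v_i\eta_i$ | $\sigma\Gamma$ | $\sigma(\sqrt3\,\eta_i+\Gamma)/2$ |

Under $P_\theta$, each error is $N(0,\sigma^2)$ given all $(U_j,v_j)$. Under $Q_\theta$, the same holds given all $(U_j,v_j,v_j\eta_j)$. Both error laws therefore belong to $\mathcal N_{\rm marg}$.

The clean law is $N(\theta,1)$ under $P_\theta$ and has density $p_-(\cdot-\theta)$ under $Q_\theta$. In both models the test label is independent of the observations. Every observation under $Q_\theta$ equals the corresponding observation under $P_\theta$ plus the common shift $\sigma\Gamma$.

Fix an $\mathcal N_{\rm marg}$-valid rule. Let $\Lambda(x)$ be the expectation of $\min(|\mathcal C|,1/\lambda)$ on input $x\in\mathbb R^n$, and let $X$ be the observed vector under $P_0$. Validity under $Q_\theta$ and (17) give
$$\mathbb E\Lambda\big(X+(\theta+\sigma\Gamma)\mathbf 1\big)\ge V(p_-)\quad\text{for every }\theta.$$
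Average over $\theta\in[-J,J]$. Since $0\le\Lambda\le1/\lambda$, removing the shift $\sigma\Gamma$ changes the average by at most $\sigma\mathbb E|\Gamma|/(2J\lambda)$. Letting $J\to\infty$ yields
$$\sup_\theta\mathbb E_{P_\theta}|\mathcal C|\ge V(p_-).$$

Combine C.3 and C.4 with (18), and let $\gamma\uparrow1$. This proves part 1 for $\mathcal N_{\rm ind}$ and $\mathcal N_{\rm marg}$. The other two classes contain these, and (7) is nondecreasing in the class.

### C.5 The sampling term

All four classes contain iid $N(0,\sigma^2)$ errors. Use those errors and draw $\theta\sim N(0,1)$. Given the observations, the test label is normal with a deterministic variance $s^2\ge1+1/(n+1)$. The argument for (17), applied conditionally with $\lambda=\phi(z_*)/s$, gives $\mathbb E|\mathcal C|\ge2z_*s$. Thus $\mathcal R(\mathcal N)\ge c/n$, which completes the proof of Theorem 4.6. □

## D Rank intervals

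*Proof of Corollary 5.1.* **Coverage.** Let $\mathcal F$ be generated by the pool, the scored items and $I$. The clean scores $\pm(R_i-\widehat R_i)/N$ of the scored items and $I$ are exchangeable. Given $\mathcal F$, the set $B$ is a uniform $k$-subset of the remaining $N-n-1$ items. Hence
$$\mathbb E[\widetilde R_i\mid\mathcal F]=R_i+\tfrac12-c_{iI}.$$

Given the pool and all roles, convexity gives $\mathbb Ee^{t\widehat c_{ij}}\le1-c_{ij}+c_{ij}e^t$. By Maclaurin's inequality, the average product over $k$-subsets of nonnegative numbers is at most the $k$th power of their mean. The moment-generating function of $\sum_{j\in B}\widehat c_{ij}$ is therefore at most that of a binomial variable with the same mean.

Hoeffding's lemma (1963) states that a centered variable with range $d$ satisfies (2) with $\sigma^2=d^2/4$. It follows that $(\widetilde R_i-\mathbb E[\widetilde R_i\mid\mathcal F])/N$ satisfies (2) with the stated $\sigma^2$. The term $1/(2N)$ in $Z_i^\pm$ absorbs the bias, so (1) holds for both signs. Theorem 4.2 and a union bound give coverage.

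**Length.** Fix the roles and condition on $\mathcal F'=\sigma(O_i:i\in A)$. For moment-generating bounds, we may again replace the judgments in row $i$ by Bernoulli variables. Then $\widetilde R_i-\widehat R_i$ is a sum of independent terms indexed by $j$. They have range at most $N/k+1$ for $j\in B$, and at most $1$ otherwise. After centering and division by $N$, the sum satisfies (2) with $C/k$ in place of $\sigma^2$.

The conditional mean of $(\widetilde R_i-\widehat R_i)/N$ differs from $Y_i$ by at most
$$\Delta=\frac1N\Big(C+\max_{i\in A}\Big|\sum_{j\in A\setminus\{i\}}\{D(O_i,O_j)-Y_i\}\Big|\Big).$$
Given $O_i$, the summands are independent, bounded and centered. Hoeffding's inequality and a union bound give $\mathbb E\Delta\le C\sqrt{n\log n}/N$.

Apply (4) with the plus sign and $s=(\pm Y_i)_{i\in A}$. Both the weights and $\Delta$ are $\mathcal F'$-measurable, so Jensen's inequality yields
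$$\mathbb E[T^\pm\mid\mathcal F']\le T(\pm Y)+\Delta+\frac1{2N}+\frac C{k\tau}.$$
The $Y_i$ are iid, so A.3 gives $\mathbb ET(\pm Y)\le q^\pm+C(\tau^2+1/n)$. Substituting $n=\lceil k^{2/3}\rceil$ and $\tau=k^{-1/3}$, and using $N>k$, proves the bound. □
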